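\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\He}{\mathrm H}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The exact order of Kullback--Leibler approximation of log-concave densities by finite Gaussian mixtures}
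\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many components a Gaussian mixture model needs in order to approximate an arbitrary log-concave density on $\R^d$ within Kullback--Leibler divergence $\eps$. For large $d$ and $e^{-\sqrt d}\le\eps\le1$, the worst-case number lies between $(cd/(\eps\log d))^{d/2}$ and $(Cd/(\eps\log d))^{d/2}$, where $c$ and $C$ are universal constants. The logarithm, which changes the count by a superexponential factor, is therefore part of the true answer. In the upper bound it comes from a sharp, dimension-free inequality of Kahn--Kalai--Linial type: a centred log-concave perturbation of the standard Gaussian with covariance $I_d-Q$ has $\chi^2$-divergence at most $C\tr Q/\log(1/\|Q\|_\op)$ from that Gaussian, whenever this ratio is below a universal constant. A controlled stochastic localization splits any log-concave target into pieces to which the inequality can be applied. The lower bound is attained by a ball with random caps removed.
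\end{abstract}

\medskip
\noindent\textbf{Keywords.} Finite Gaussian mixtures; Kullback--Leibler divergence; log-concave densities; stochastic localization; convex influences

\section{Introduction}\label{sec:intro}

A $k$-component Gaussian mixture model (GMM) on $\R^d$ has density
\[
g(x)=\sum_{j=1}^k\pi_j\,\varphi(x;\mu_j,\Sigma_j),\qquad \pi_j\ge0,\quad\sum_{j=1}^k\pi_j=1,
\]
where $\varphi(\cdot;\mu,\Sigma)$ is the normal density with mean $\mu$ and covariance $\Sigma\succ0$. Let $\mathcal M_k$ be the set of these densities. The use of GMMs for multivariate density estimation rests on the expectation that the Kullback--Leibler (KL) divergence $\KL(f\|g)=\int f\log(f/g)$ can be made small by increasing $k$. \citet{NoretsPelenis2012} gave sufficient conditions for this. \citet{Nguyen2026} showed that a finite second moment is necessary, proved its sufficiency on further classes, and asked for quantitative rates under minimal regularity.

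In multivariate work, the decisive feature of such a rate is its dependence on the dimension. We study this dependence for the class $\mathcal F_{\mathrm{LC}}$ of all log-concave densities on $\R^d$. These targets have all moments, but they may vanish and jump: the uniform density of every convex body is one of them. Define
\[
N_d(\eps)=\min\Big\{k:\ \sup_{f\in\mathcal F_{\mathrm{LC}}}\ \inf_{g\in\mathcal M_k}\KL(f\|g)\le\eps\Big\}.
\]
Our main result, Theorem~\ref{thm:main}, states that for large $d$,
\begin{equation}\label{eq:main}
\left(\frac{c\,d}{\eps\log d}\right)^{d/2}\le N_d(\eps)\le\left(\frac{C\,d}{\eps\log d}\right)^{d/2},
\qquad e^{-\sqrt d}\le\eps\le1 .
\end{equation}

The rates in the mixture literature answer different questions. The $1/k$ bound of \citet{LiBarron2000} carries constants that depend on density ratios and on a mixture representation of the target. \citet{Kruijer2010} treat smooth univariate targets, and \citet{MaWuYang2024} treat targets that are themselves Gaussian location mixtures. For $k=1$, the assertion that every log-concave density is within divergence $Cd$ of a Gaussian is equivalent to Bourgain's slicing conjecture \citep{BobkovMadiman2011}, which was proved by \citet{KlartagLehec2025}. \citet{Eldan2020} used stochastic localization to decompose a measure, at low entropy cost, into pieces with small covariance. Here the pieces must instead be nearly Gaussian, with a total error that does not grow with $d$.

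The manuscript makes three contributions. The first is a stability theorem. Suppose that a centred density is a log-concave multiple of the standard Gaussian, so that its covariance is $I_d-Q$ with $Q\succeq0$. Its divergence from the best Gaussian is at most a multiple of $\tr Q$ (Proposition~\ref{prop:linear}). This linear bound leads only to $(Cd/\eps)^{d/2}$ components, which misses \eqref{eq:main} by a factor $(\log d)^{d/2}$. Theorem~\ref{thm:KKL} gains the sharp factor $\log(1/\|Q\|_\op)$. It is a basis-free analogue of the inequalities of \citet{KKL1988} and \citet{Talagrand1994}. The closest earlier result known to us is that of \citet{DNS2022}, who obtained the square root of the logarithm for symmetric convex sets. Related stability estimates in Wasserstein distance appear in \citet{CourtadeFathi2020}.

Second, we construct a decomposition to which the stability theorem applies. We steer the localization process of \citet{Eldan2013} so that $\tr Q$ falls below a multiple of $\log d$ and stays there, while all but one of the eigenvalues of $Q$ become polynomially small. A separate argument handles the remaining direction. This yields the upper bound in \eqref{eq:main}.

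Third, we exhibit a convex body whose uniform density attains the lower bound, whatever the means, covariances and weights of the mixture.

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:stability} proves the stability results. Sections~\ref{sec:upper} and~\ref{sec:lower} establish sufficiency and necessity, respectively, and Section~\ref{sec:conclusion} lists what remains open. The external results that we use are stated in Appendix~\ref{app:external}. The only recent one is the variance bound for quadratic forms of \citet{Letwin2026}.

\section{Notation and technical preliminaries}\label{sec:notation}

The letters $c$ and $C$ denote positive universal constants that may change between occurrences, while indexed constants are fixed. ``Large $d$'' means that $d$ exceeds a universal constant. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_\op$ for the operator norm, $\lambda$ for Lebesgue measure, and $\mathbb B$ for the closed unit ball. A density and its probability measure share one symbol, and $\gamma$ is the standard Gaussian density in the relevant dimension. We put
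\[
\He^2(p,q)=\int(\sqrt p-\sqrt q)^2,\qquad \chi^2(p\|q)=\int\frac{p^2}{q}-1 .
\]
Recall that $|p(E)-q(E)|^2\le\He^2\le\KL\le\log(1+\chi^2)$ for every Borel set $E$.

Let $p$ be log-concave, with mean $a$, covariance $A$ and entropy $h(p)=-\int p\log p$. It is isotropic if $a=0$ and $A=I_d$. The affine invariant
\[
\Delta(p)=\KL\big(p\,\|\,\varphi(\cdot;a,A)\big)=\tfrac12\log\det(2\pi eA)-h(p)
\]
is the least divergence from $p$ to a Gaussian. For $X\sim p$ and $\xi=A^{-1/2}(X-a)$, let $T_{ijl}=\E\,\xi_i\xi_j\xi_l$, let $T_i$ be the matrix $(T_{ijl})_{j,l}$, and let $T(z)=\sum_iz_iT_i$.

\begin{definition}[Covariance defect]
A pair $(p,B)$ is admissible if $p$ is a density, $B\succeq0$, and $p(x)e^{x^\top Bx/2}$ is log-concave. Its covariance defect is
\[
Q=I_d-A^{1/2}BA^{1/2}.
\]
We denote the eigenvalues of $Q$ by $q_1\ge\dots\ge q_d$ and its trace by $S$.
\end{definition}

The $q_i$ are unchanged by affine changes of variable, with $B$ transformed as a quadratic form. They lie in $[0,1]$. For $B\succ0$ this follows from Lemma~\ref{lem:lc}(b), and a singular $B$ is handled by multiplying $p$ by $e^{-t\|x\|^2}$, normalizing, and letting $t\downarrow0$. For $B\succ0$, direct calculation gives
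\begin{equation}\label{eq:pyth}
\KL\big(p\,\|\,\varphi(\cdot;\mu,B^{-1})\big)=\Delta(p)+\frac12\sum_{i=1}^d\Big(\log\frac1{1-q_i}-q_i\Big)+\frac12(a-\mu)^\top B(a-\mu).
\end{equation}

\section{Covariance defect and distance from Gaussianity}\label{sec:stability}

This section bounds $\Delta$ in terms of the covariance defect. We obtain a linear bound first and then improve it when the defect is spread over many directions.

\subsection{Controlled localization and a linear bound}

\begin{lemma}\label{lem:third}
Every admissible pair satisfies $\|T\|^2\le48S$.
\end{lemma}

\begin{proof}
By the perturbation just described, we may assume that $B\succ0$. We may also assume that $p$ is isotropic and $B=\operatorname{diag}(1-q_i)$. For symmetric $M$ we have $\tr(T_iM)=\Cov(X_i,X^\top MX)$, so Lemma~\ref{lem:lc}(c) gives $\|T_i\|^2\le8$. Let $J=\{i:q_i\le1/2\}$. By symmetry of $T$, the entries with an index outside $J$ contribute at most $24|J^c|\le48\sum_{i\notin J}q_i$ to $\|T\|^2$.

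By Lemma~\ref{lem:lc}(b), the bilinear form
\[
\mathcal D(u,v)=\E\big[\nabla u(X)^\top B^{-1}\nabla v(X)\big]-\Cov\big(u(X),v(X)\big)
\]
is positive semidefinite. Take $i\in J$ and $v(x)=x^\top Mx$, with $M$ symmetric and supported on $J\times J$. Then $\mathcal D(x_i,x_i)\le2q_i$, $\mathcal D(v,v)\le8\|M\|^2$, and $\mathcal D(x_i,v)=-\tr(T_iM)$. The Cauchy--Schwarz inequality for $\mathcal D$ yields $\sum_{j,l\in J}T_{ijl}^2\le16q_i$. Summing over $i\in J$ completes the proof.
\end{proof}

We use the process of \citet{Eldan2013} with a control matrix. Let $(p_0,B_0)$ be admissible with compact support, and let $W$ be a standard Brownian motion in $\R^d$. Define
\begin{gather*}
p_t(x)\propto p_0(x)\exp\big(\zeta_t^\top x-\tfrac12x^\top(B_t-B_0)x\big),\qquad \zeta_0=0,\\
\dd\zeta_t=G_tG_t^\top a_t\,\dd t+G_t\,\dd W_t,\qquad \dd B_t=G_tG_t^\top\dd t,\qquad G_t=A_t^{-1/2}P_t .
\end{gather*}
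A subscript $t$ refers to the pair $(p_t,B_t)$. The control $P_t$ is a smooth matrix-valued function of $(\zeta_t,B_t)$ that is bounded on $\{B\succeq B_0\}$. This function may be changed at finitely many deterministic times.

\begin{lemma}[Controlled localization]\label{lem:loc}
The process exists for all time, each $(p_t,B_t)$ is admissible, and $\E p_\tau=p_0$ almost everywhere for every bounded stopping time $\tau$. Moreover,
\begin{align}
\dd S_t&=-\tr(P_t^\top Q_tP_t)\,\dd t-v_t^\top P_t\,\dd W_t,\label{eq:dS}\\
\dd h(p_t)&=-\tfrac12\|P_t\|^2\,\dd t+\tilde v_t^\top P_t\,\dd W_t,\label{eq:dh}
\end{align}
where $v_t$ is bounded and smooth in $(\zeta_t,B_t)$, and $\|\tilde v_t\|^2\le d$. If $P_t\equiv I_d$, then
\[
\E S_t=e^{-t}S_0\qquad\text{and}\qquad \Delta(p_0)\le\E\Delta(p_t)+12S_0 .
\]
\end{lemma}

\begin{proof}
The coefficients are smooth, so a solution exists up to an explosion time. Admissibility is immediate from the definition of $p_t$. Suppressing $t$, It\^o's formula gives
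\[
\dd p(x)=p(x)\,(x-a)^\top G\,\dd W,\qquad
\dd A=A^{1/2}\big(T(P\,\dd W)-PP^\top\dd t\big)A^{1/2}.
\]
Hence, with $e_1,\dots,e_d$ the standard basis,
\begin{equation}\label{eq:ddet}
\dd\log\det A=\tr T(P\,\dd W)-\Big(\|P\|^2+\frac12\sum_j\|T(Pe_j)\|^2\Big)\dd t .
\end{equation}
The coefficients in \eqref{eq:ddet} are bounded by Lemma~\ref{lem:third}, and $a$ and $A$ are bounded by compactness of the support. Thus $A^{-1}$ is pathwise bounded on bounded time intervals, and there is no explosion. Each $p_t(x)$ is a nonnegative local martingale, so $\E p_\tau\le p_0$. Equality holds almost everywhere because both sides integrate to one.

Differentiating $S=d-\tr(BA)$ gives \eqref{eq:dS}, where $v$ has coordinates $\tr(T_i(I_d-Q))$. Applying It\^o's formula to $p(x)\log p(x)$ and integrating in $x$ gives \eqref{eq:dh}, where $\tilde v=-\Cov_p(\xi,\log p)$. Bessel's inequality and Lemma~\ref{lem:lc}(d) give $\|\tilde v\|^2\le d$.

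If $P=I_d$, then $S$ has drift $-S$. By \eqref{eq:dh} and \eqref{eq:ddet}, $\Delta(p_t)$ has drift $-\|T\|^2/4\ge-12S$. The stochastic integrands are bounded, so we may take expectations.
\end{proof}

\begin{proposition}[Linear bound]\label{prop:linear}
Every admissible pair satisfies $\Delta(p)\le12S$. In particular, $\Delta(p)\le12d$ for all $p\in\mathcal F_{\mathrm{LC}}$.
\end{proposition}

\begin{proof}
Restrictions of $p$ to large balls are admissible with the same $B$, and their covariances and entropies converge. We may therefore assume compact support and apply Lemma~\ref{lem:loc} with $P=I_d$. Then $S_t\to0$ in probability, and $\Delta$ is bounded in each dimension by Lemma~\ref{lem:lc}(g). It remains to show that, in fixed dimension, $S\to0$ implies $\Delta\to0$.

Take isotropic admissible pairs with $S\to0$, so that $B\to I_d$, and pass to a convergent subsequence by Lemma~\ref{lem:lc}(g). For the limit, the form $\mathcal D$ with $B=I_d$ is positive semidefinite on smooth Lipschitz functions, and $\mathcal D(x_i,x_i)=0$. Hence $\E[X_iu(X)]=\E\,\partial_iu(X)$ for all such $u$, which characterizes $\gamma$. The entropies converge by dominated convergence, so $\Delta\to0$.
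\end{proof}

The case $B=0$ recovers the entropic slicing bound. Deducing that bound from a variance inequality along a flow is an idea of \citet{BallNguyen2012}.

\subsection{A logarithmic gain}

We first note that Hellinger distance controls $\chi^2$-divergence for small log-concave perturbations. Put $c_0=10^{-4}$.

\begin{lemma}\label{lem:compare}
If $(p,I_d)$ is admissible and $\He^2(p,\gamma)\le c_0$, then $\chi^2(p\|\gamma)\le C\,\He^2(p,\gamma)$.
\end{lemma}

\begin{proof}
Write $p=F\gamma$ and $m(t)=\gamma(F\ge e^t)$. Chebyshev's inequality gives $m(1)\le3\He^2$ and $m(-1)\ge1-7\He^2$, so $m(1)/m(-1)\le e^{-6}$. By Lemma~\ref{lem:lc}(a), $m$ is log-concave. Therefore $m(t)\le m(1)e^{-3(t-1)}$ for $t\ge1$, and $\int_{\{F\ge e\}}F^2\gamma\le C\He^2$. On $\{F<e\}$ we have $(F-1)^2\le C(\sqrt F-1)^2$.
\end{proof}

\begin{theorem}[Logarithmic stability]\label{thm:KKL}
There are universal constants $c_1$ and $C$ with the following property. Let $p=F\gamma$ be a density with $F$ log-concave, mean zero, and covariance $I_d-Q$. Put $S=\tr Q$ and $\ell=\log(1/\|Q\|_\op)$. If $S\le c_1\ell$, then
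\[
\Delta(p)\le\chi^2(p\|\gamma)\le\frac{C\,S}{\ell}.
\]
\end{theorem}

On the discrete cube, such a gain comes from applying hypercontractivity to each coordinate derivative. No basis is distinguished here. Instead, convexity forces most of the gradient to point in a small set of directions, and we apply hypercontractivity along a net of these directions. The use of Gaussian width to measure a set of gradients is borrowed from \citet{Eldan2018}.

\begin{proof}
The first inequality follows from $\Delta(p)\le\KL(p\|\gamma)$. If $Q=0$, then $p=\gamma$ by Proposition~\ref{prop:linear}, so assume that $Q\neq0$. Since $e^{-\ell}\le S\le c_1\ell$, taking $c_1$ small makes $\ell$ as large as required. Write $\kappa=\chi^2(p\|\gamma)$. Until the last paragraph of the proof, we also assume that
\begin{equation}\label{eq:apriori}
\He^2(p,\gamma)\le c_0 .
\end{equation}

\emph{Step 1: smoothing.} Let $X\sim p$ and $Z\sim\gamma$ be independent, and let $0<s\le1/2$. The vector $Y=\sqrt{1-s}\,X+\sqrt s\,Z$ has density $p_s=F_s\gamma$, where
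\[
F_s(y)=\int F\varphi^y,\qquad \varphi^y=\varphi(\cdot;\sqrt{1-s}\,y,sI_d).
\]
The function $V=-\log F_s$ is smooth and convex. Put $\theta=\nabla V$. Given $Y=y$, the density of $X$ is $p^y=F\varphi^y/F_s(y)$, and $(p^y,I_d/s)$ is admissible. Denote its mean, covariance and defect by $a^y$, $A^y$ and $Q^y=I_d-A^y/s$. Differentiation gives
\[
\theta(y)=-\frac{\sqrt{1-s}}s\big(a^y-\sqrt{1-s}\,y\big),\qquad
\nabla_ya^y=\frac{\sqrt{1-s}}sA^y,\qquad
\nabla^2V(y)=\frac{1-s}sQ^y .
\]
Inside expectations, $\theta$ stands for $\theta(Y)$. Integration by parts against $p_s$ yields
\begin{equation}\label{eq:parts}
\E\theta=0,\qquad \E[Y^\top\theta]=(1-s)S,\qquad
\frac{1-s}s\,\E Q^Y=\E[\theta\theta^\top]+(1-s)Q .
\end{equation}
For a unit vector $u$, Lemma~\ref{lem:lc}(b) for $p_s$ and the bound $A^y\preceq sI_d$ give $\Var(u^\top a^Y)\le\frac{1-s}s\E[u^\top A^Yu]$. By the law of total variance, $\Var(u^\top X)\le\E[u^\top A^Yu]/s$. Thus $\E Q^Y\preceq Q$, and
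\begin{equation}\label{eq:influence}
\E[\theta\theta^\top]\preceq s^{-1}e^{-\ell}I_d .
\end{equation}
Next, let $R=\sqrt{(F^2)_s}/F_s\ge1$. By \eqref{eq:pyth},
\[
\|\theta(y)\|^2\le\frac2s\KL(p^y\|\varphi^y)\le\frac4s\log R(y).
\]
Both $\log R$ and $\log^2R$ are at most $R-1$, and $\E R(Y)=\int\sqrt{(F^2)_s}\,\gamma\le\sqrt{1+\kappa}$. Hence
\begin{equation}\label{eq:moments}
\E\|\theta\|^2\le2\kappa/s,\qquad \E\|\theta\|^4\le8\kappa/s^2 .
\end{equation}

\emph{Step 2: the cost of smoothing.} If $\tr Q^y\le1/2$, then \eqref{eq:pyth} and Proposition~\ref{prop:linear} give
\[
\He^2(p^y,\varphi^y)\le13\tr Q^y+s\|\theta(y)\|^2 .
\]
If $\tr Q^y>1/2$, the same bound holds because $\He^2\le2$. Compare the joint laws of $(X,Y)$ under $X\sim p$ and under $X\sim\gamma$. The triangle inequality and \eqref{eq:parts} give
\[
\He^2(p,\gamma)\le2\He^2(p_s,\gamma)+2\E\,\He^2(p^Y,\varphi^Y)\le2\He^2(p_s,\gamma)+Cs\big(S+\E\|\theta\|^2\big).
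\]
Now $F_s=(F_{s/2})_{s'}$ for some $s'\in[s/2,s]$. Applying \eqref{eq:moments} to $p_{s/2}$ therefore gives $s\E\|\theta\|^2\le4\chi^2(p_{s/2}\|\gamma)$. Smoothing does not increase the Hellinger distance from $\gamma$, so Lemma~\ref{lem:compare} applies to both $p$ and $p_{s/2}$. After replacing $s$ by $2s$, we obtain
\begin{equation}\label{eq:desmooth}
\kappa\le C\big(\He^2(p_s,\gamma)+sS\big),\qquad0<s\le1/4 .
\end{equation}

\emph{Step 3: the gradient has few directions.} Fix $s\in[1/\ell,1/4]$, and put $\mathcal S=S+\kappa/s$. Let $V^*(w)=\sup_x\{w^\top x-V(x)\}$. Since $\E Y=0$, Jensen's inequality gives
\[
V(0)\le\E V(Y)=-\KL(p_s\|\gamma)\le0,
\]
so $V^*\ge0$. We have $V^*(\theta(y))=y^\top\theta(y)-V(y)$. By \eqref{eq:parts} and Jensen's inequality, $V^*(0)\le\E V^*(\theta)\le S+\kappa$. Thus
\[
\omega(y)=V^*(\theta(y))+V^*(0)\qquad\text{satisfies}\qquad\E\,\omega(Y)\le2\mathcal S .
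\]
For $b>0$, let $\sigma_b$ be the support function of $\{0\}\cup\{\theta(y):\omega(y)\le b\}$. Either $\sigma_b=0$, or the definition of $V^*$ gives $0\le\sigma_b\le b+V$. In both cases $\E\sigma_b(Y)\le b$. Markov's inequality and \eqref{eq:apriori} then give $\gamma(\sigma_b\le8b)\ge3/4$.

If $\omega(y)\le b$, the half-space $\{x:\theta(y)^\top x\le8b\}$ consequently has Gaussian measure at least $3/4$, which forces $\|\theta(y)\|\le12b$. Hence $\sigma_b$ is $12b$-Lipschitz with Gaussian median at most $8b$. The Gaussian Poincar\'e inequality gives
\begin{equation}\label{eq:width}
\int\sigma_b\,\gamma\le20b .
\end{equation}

For $0<\eta<1$, define
\[
E=\{y:\ \eta\,\omega(y)<\|\theta(y)\|^2\le(\eta s)^{-1}\},\qquad
U=\{\theta(y)/\|\theta(y)\|:\ y\in E\}.
\]
Taking $b=\|\theta(y)\|^2/\eta$ above shows that $\|\theta\|\ge\eta/12$ on $E$. If $y\in E$ and $\varrho/2<\|\theta(y)\|\le\varrho$, then $\theta(y)^\top x/\|\theta(y)\|\le2\sigma_{\varrho^2/\eta}(x)/\varrho$ for all $x$. Sum over $\varrho=2^{-j}(\eta s)^{-1/2}$, $j\ge0$, and use \eqref{eq:width}. This bounds the Gaussian width of $U$ by $80\eta^{-3/2}s^{-1/2}$. By Lemma~\ref{lem:gauss}(a), $U$ has a $\sqrt\eta$-net $U_0\subset U$ with
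\[
|U_0|\le\exp(C_1\ell\eta^{-4}).
\]

Let $\|\cdot\|_r$ denote the norm of $\mathcal L^r(\gamma)$. For $y\in E$, let $u(y)\in U_0$ be a nearest point to $\theta(y)/\|\theta(y)\|$. Define the vector fields
\[
\Theta=\sqrt{F_s}\,\theta=-2\nabla\sqrt{F_s},\qquad
\Theta'=\sqrt{F_s}\,\|\theta\|\,u\,\mathbf 1_E .
\]
Off $E$, either $\|\theta\|^2\le\eta\omega$ or $\|\theta\|^2\le\eta s\|\theta\|^4$. Hence \eqref{eq:moments} gives $\|\Theta'\|_2^2\le\|\Theta\|_2^2\le2\mathcal S$ and
\begin{equation}\label{eq:net}
\|\Theta-\Theta'\|_2^2\le\eta\,\E\omega(Y)+\eta s\,\E\|\theta\|^4+\eta\,\E\|\theta\|^2\le C\eta\mathcal S .
\end{equation}
Also, $\gamma(E)\le2p_s(E)+2\kappa\le C\mathcal S/\eta^2$. Since $\mathcal S\ge e^{-\ell}$, H\"older's inequality gives, for $r\ge2$,
\begin{equation}\label{eq:dualnorm}
\|\Theta'\|_{r/(r-1)}\le\|\Theta'\|_2\,\gamma(E)^{1/2-1/r}\le C\eta^{-1}\mathcal S\,e^{\ell/r}.
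\end{equation}

\emph{Step 4: low degrees carry little energy.} For an integer $D\ge1$, let $\Theta_D$ be the coordinatewise orthogonal projection of $\Theta$, in $\mathcal L^2(\gamma)$, onto the polynomials of degree less than $D$. We claim that
\begin{equation}\label{eq:low}
\|\Theta_D\|_2^2\le C\mathcal S\,e^{-\ell/(16D)} .
\end{equation}
Choose $r=e^{\ell/(4D)}$ and $\eta=(8(C_1+1)/r)^{1/4}$, so that the claim reads $\|\Theta_D\|_2^2\le C\eta\mathcal S$. It is trivial if $\eta\ge1$. Otherwise $r\ge8$, and Step~3 applies. By \eqref{eq:influence} and Lemma~\ref{lem:gauss}(b), every unit vector $u$ satisfies $\|u^\top\Theta_D\|_r\le r^{D/2}\sqrt\ell\,e^{-\ell/2}$. Together with \eqref{eq:dualnorm}, this gives
\begin{align*}
\int\Theta'^\top\Theta_D\,\gamma
&\le\|\Theta'\|_{r/(r-1)}\,|U_0|^{1/r}\,r^{D/2}\sqrt\ell\,e^{-\ell/2}\\
&\le C\eta^{-1}\mathcal S\sqrt\ell\,\exp\Big(\frac{(C_1+1)\ell}{r\eta^4}+\frac\ell8-\frac\ell2\Big)
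=C\eta^{-1}\mathcal S\sqrt\ell\,e^{-\ell/4}.
\end{align*}
The last expression is at most $C\eta\mathcal S$, because $\eta^{-2}\le\sqrt r\le e^{\ell/8}$. Since $\|\Theta_D\|_2^2=\int\Theta^\top\Theta_D\,\gamma$, we have
\[
\|\Theta_D\|_2^2\le\|\Theta-\Theta'\|_2^2+2\int\Theta'^\top\Theta_D\,\gamma .
\]
Now \eqref{eq:low} follows from \eqref{eq:net}.

\emph{Step 5: conclusion.} Expanding $\sqrt{F_s}$ in Hermite polynomials and using \eqref{eq:low}, we find
\[
\He^2(p_s,\gamma)\le2\Var_\gamma\sqrt{F_s}
=\frac12\sum_{D\ge1}\frac{\|\Theta_D\|_2^2}{D(D+1)}\le\frac{C\mathcal S}\ell .
\]
By \eqref{eq:desmooth}, there is a constant $C_2\ge1$ such that
\[
\kappa\le C_2\Big(sS+\frac S\ell+\frac\kappa{s\ell}\Big).
\]
The choice $s=2C_2/\ell$ lies in $[1/\ell,1/4]$ when $c_1$ is small. As $\kappa<\infty$, it gives $\kappa\le C_3S/\ell$.

It remains to remove \eqref{eq:apriori}. Decrease $c_1$ so that $C_3c_1\le c_0/2$, and define $p_t$ as in Step~1 for all $t\in[0,1]$. Its defect is $(1-t)Q$, so it satisfies the hypotheses of the theorem. By what we have proved, $\He^2(p_t,\gamma)$ never lies in $(c_0/2,c_0]$. This quantity is continuous in $t$ and vanishes at $t=1$. Hence \eqref{eq:apriori} holds for $p_0=p$.
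\end{proof}

\begin{remark}
The logarithm is sharp. Condition $\gamma$ on $[-a,a]^d$, with $a$ large and $\alpha=d\,e^{-a^2/2}/a$ small. Then $\chi^2$, $S$ and $\ell$ are of orders $\alpha$, $a^2\alpha$ and $a^2$, respectively. More generally, condition $\gamma$ on a symmetric convex set of measure $1/2$. Up to a constant factor, $u^\top Qu$ is then the convex influence of the direction $u$, in the sense of \citet{DNS2022}. Theorem~\ref{thm:KKL} shows that if all influences are at most a small $\delta$, then the total influence is at least $c\log(1/\delta)$. Their bound is $c\sqrt{\log(1/\delta)}$.
\end{remark}

\subsection{One exceptional direction}

The construction of Section~\ref{sec:upper} may leave one eigenvalue of $Q$ uncontrolled. This costs only a constant.

\begin{proposition}\label{prop:one}
There is a universal constant $c_2\le c_1$ such that the following holds. If $0<\delta\le1/4$ and an admissible pair satisfies $q_2\le\delta$ and $S\le c_2\log(1/\delta)$, then $\Delta(p)\le C$.
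\end{proposition}

\begin{proof}
Make $p$ isotropic, diagonalize $Q$, and multiply the $i$th coordinate by $\sqrt{1-q_i}$ for $i\ge2$. Then $p$ is the density of a centred vector $(Y,Z)\in\R\times\R^{d-1}$ with
\[
\Var Y=1,\qquad\Cov(Y,Z)=0,\qquad\Cov Z=I_{d-1}-Q',\qquad Q'=\operatorname{diag}(q_2,\dots,q_d),
\]
and $p(y,z)e^{\|z\|^2/2}$ is log-concave. By Lemma~\ref{lem:lc}(a) and Theorem~\ref{thm:KKL}, the density of $Z$ has $\Delta\le C$. Let $M(z)$ be the supremum of the conditional density of $Y$ given $Z=z$. The conditional entropy of $Y$ is at least $-\log\E M(Z)$. By the chain rule for entropy, it suffices to prove that $\E M(Z)\le C$.

Let $L$ minimize $\E|Y-L(Z)|$ over affine functions. The first-order conditions say that each of the events $\{\pm(Y-L(Z))>0\}$ has probability $1/2$, and that $Z$ has conditional mean zero on each. These events are half-spaces, so the two conditional densities $r_\pm$ of $Z$ are centred log-concave multiples of $\gamma$. Their defects are positive semidefinite and sum to $2Q'$. For $c_2$ small, Theorem~\ref{thm:KKL} applied to each gives $\int|r_+-r_-|\le1/15$.

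With $\pi(z)=\PP(Y>L(z)\mid Z=z)$, this means that $\E|2\pi(Z)-1|\le1/30$. Hence $\pi(Z)\in[1/3,2/3]$ with probability at least $9/10$. For such $z$, Cantelli's inequality places $L(z)$ within $\sqrt2$ conditional standard deviations of the conditional mean. By Lemma~\ref{lem:lc}(f),
\[
\E\big[|Y-L(z)|\,\big|\,Z=z\big]\le3/M(z).
\]
On the other hand, $Y-L(Z)$ is log-concave with variance at least one, so its density is at most one. Therefore
\[
\frac12\le\PP\big(|Y-L(Z)|\ge\tfrac14\big)\le\frac1{10}+\PP\big(M(Z)\le60\big)+\frac{12}{60},
\]
and $\PP(M(Z)\le60)\ge1/5$.

Finally, let $O(t)=\iint\min\{p(y,z),p(y+t,z)\}\,\dd y\,\dd z$. This function is log-concave by Lemma~\ref{lem:lc}(a), and $O(0)=1$. A unimodal density with supremum $M$ has total variation $2M$. Its overlap with its translate by $t>0$ is thus at least $1-Mt$, and equals $1-Mt+o(t)$ as $t\downarrow0$. It follows that $O(1/120)\ge1/10$, and so $O(t)\ge10^{-120t}$ on $[0,1/120]$. Fatou's lemma gives
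\[
\E M(Z)\le\liminf_{t\downarrow0}\frac{1-O(t)}t\le120\log10 .\qedhere
\]
\end{proof}

\section{A sufficient number of components}\label{sec:upper}

We first write the target as a continuous mixture of nearly Gaussian densities with large entropy, and then sample from that mixture.

\subsection{Decomposition into nearly Gaussian pieces}

Theorem~\ref{thm:KKL} requires $S$ to be at most a small multiple of $\log d$, and a bound on $\E S$ does not ensure this. When $S$ is large, we therefore suppress the one direction of the noise that moves it. A smoothed projection of this kind was used by \citet{EKZ2022} to freeze the mean of a test function.

\begin{proposition}\label{prop:decomp}
Let $d$ be large, let $e^{-2\sqrt d}\le\eps\le1$, and let $f\in\mathcal F_{\mathrm{LC}}$ have compact support. There is a random log-concave density $p$ such that $\E p=f$, $\E\Delta(p)\le C\eps$, and, almost surely,
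\[
h(p)\ge h(f)-\frac d2\log\Big(\frac{Cd}{\eps\log d}\Big).
\]
\end{proposition}

\begin{proof}
Put $\delta=d^{-1/12}$ and $K=\frac14c_2\log(1/\delta)$. For large $d$ we have $1\le K\le\sqrt d/4$. Let
\[
t_1=\log(1/\eps),\qquad t_2=t_1+\log(d/K),\qquad t_3=t_2+1 .
\]
Start the localization at $(f,0)$, so that $S_0=d$.

\emph{The control.} On $[0,t_1)$, take $P=I_d$. Fix a smooth $\psi:\R\to[0,1]$ that vanishes on $(-\infty,K]$ and equals one on $[2K,\infty)$. Let $\eta>0$ be chosen below. From time $t_1$ on, take
\[
P=R\Big(I_d-\psi(S)\frac{ww^\top}{\|w\|^2+\eta^2}\Big),\qquad w=Rv,\qquad
R=\begin{cases}I_d,&t_1\le t<t_2,\\ d^{1/4}Q,&t\ge t_2,\end{cases}
\]
where $v$ is the vector in \eqref{eq:dS}. Then $PP^\top=R(I_d-\Pi)R$, where $0\preceq\Pi\preceq I_d$ has rank at most one and vanishes if $S\le K$. Consequently:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\tr(P^\top QP)\ge\tr(RQR)-\|RQR\|_\op\mathbf 1_{\{S>K\}}$;
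\item $\|P^\top v\|\le\eta$ whenever $S\ge2K$;
\item $\|P\|\le\|R\|$ and $\|P\|_\op\le\|R\|_\op$.
\end{enumerate}
Let $\tau$ be the first time in $[t_2,t_3]$ at which one of the following holds:
\[
\text{(i) }S\ge4K;\qquad\text{(ii) }q_1\le\delta;\qquad\text{(iii) }S\ge K\text{ and }q_2\le\delta;\qquad\text{(iv) }t=t_3 .
\]

\emph{The mean defect.} By Lemma~\ref{lem:loc}, $\E S_{t_1}=\eps d$. On $[t_1,t_2)$, (a) bounds the drift of $S$ by $-(1-1/K)S$. Since $K$ is a constant multiple of $\log d$,
\[
\E S_{t_2}\le\eps d\,(K/d)^{1-1/K}\le C\eps K .
\]
On $[t_2,\tau)$, either $S<K$ and $q_1>\delta$, or else $q_2>\delta$. The eigenvalues of $RQR$ are now $\sqrt d\,q_i^3$. In both cases, (a) bounds the drift of $S$ by $-d^{1/4}\le-\alpha S$, where $\alpha=d^{1/4}/(4K)$. Hence $\E[e^{\alpha(\tau-t_2)}S_\tau]\le C\eps K$, which gives
\begin{equation}\label{eq:meanS}
\E S_\tau\le C\eps K,\qquad \E[S_\tau\mathbf 1_{\{\tau=t_3\}}]\le C\eps Ke^{-\alpha}\le C\eps .
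\end{equation}

\emph{Large defects are rare.} Put $b_t=2K+de^{-(t-t_1)}$ on $[t_1,t_2]$ and $b_t=3K$ on $[t_2,t_3]$. This function is continuous, and $S_{t_1}\le d<b_{t_1}$. Suppose that $S_t>b_t$. Before $t_2$, the drift of $S_t-b_t$ is at most $-(S_t-1)+(b_t-2K)\le0$. After $t_2$ it is also nonpositive. By (b), the diffusion coefficient has norm at most $\eta$. It\^o's formula therefore gives
\[
\E(S_\tau-b_\tau)_+^3\le3d\eta^2(t_3-t_1).
\]
We choose $\eta$ so small that $\PP(S_\tau\ge4K)\le\eps/d$.

\emph{Distance from Gaussianity.} Suppose that $S_\tau<4K$. In case (ii), an affine change of variable makes $B_\tau=I_d$ and $a_\tau=0$, and Theorem~\ref{thm:KKL} gives $\Delta(p_\tau)\le CS_\tau/K$. In case (iii), Proposition~\ref{prop:one} gives $\Delta(p_\tau)\le C\le CS_\tau/K$. In cases (i) and (iv) we use Proposition~\ref{prop:linear}. By \eqref{eq:meanS},
\[
\E\Delta(p_\tau)\le\frac CK\E S_\tau+12\,\E[S_\tau\mathbf 1_{\{\tau=t_3\}}]+12d\,\PP(S_\tau\ge4K)\le C\eps .
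\]

\emph{Entropy.} Before $\tau$ we have $\|P\|^2\le d$. On $[t_2,\tau)$ this follows from (c) and $\sqrt d\,\tr Q^2\le4K\sqrt d\le d$. Let $M$ be the martingale part of \eqref{eq:dh}. Its quadratic variation up to $t_3$ is at most $d\,t_2+d^{3/2}\le4d^{3/2}$. Let $\tau'$ be the first time at which $M=-5d$. The exponential martingale inequality gives
\[
\PP(\tau'<\tau)\le e^{-25\sqrt d/8}\le\eps/d .
\]
Take $p=p_{\tau\wedge\tau'}$. Then $\E p=f$ and $\E\Delta(p)\le\E\Delta(p_\tau)+12\eps$. Finally, $h(p)\ge h(f)-\frac d2t_3-5d$, which is the asserted bound.
\end{proof}

\subsection{Passage to finite mixtures}

\begin{theorem}[Sufficiency]\label{thm:upper}
Let $d$ be large and $e^{-\sqrt d}\le\eps\le1$. For every $f\in\mathcal F_{\mathrm{LC}}$, there are $k\le(Cd/(\eps\log d))^{d/2}$ and $g\in\mathcal M_k$ such that $\KL(f\|g)\le\eps$.
\end{theorem}

\begin{proof}
It suffices to reach divergence $C\eps$ for all $\eps\in[e^{-2\sqrt d},1]$, since $\eps$ can then be divided by a constant.

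We first reduce to compact support, using the tail argument of \citet[Section~4.4]{Nguyen2026}. Let $f_n$ be the normalized restriction of $f$ to $n\mathbb B$, and let $\alpha_n=1-f(n\mathbb B)$. Joint convexity of the divergence gives, for every $g\in\mathcal M_k$,
\[
\KL\big(f\,\|\,(1-\alpha_n)g+\alpha_n\gamma\big)\le\KL(f_n\|g)+\int_{\|x\|>n}f\log\frac f\gamma+\alpha_n\log\frac1{\alpha_n}.
\]
The last two terms tend to zero. At the price of one component, we may thus assume that $f$ has compact support. By affine invariance, we may also assume that it is isotropic. Then $h(f)\ge-12d$ by Proposition~\ref{prop:linear}.

Take $p$ from Proposition~\ref{prop:decomp}, and let $\phi$ be the Gaussian density with the same mean and covariance as $p$. Almost surely,
\[
\sup\phi\le e^{d/2-h(p)}\le\Lambda,\qquad\text{where }\Lambda=\Big(\frac{Cd}{\eps\log d}\Big)^{d/2}\ge1 .
\]
Joint convexity gives $\KL(f\|\E\phi)\le\E\Delta(p)\le C\eps$. Let $\phi_1,\dots,\phi_k$ be independent copies of $\phi$, and set
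\[
g=\frac{1-\eps/2}k\sum_{j=1}^k\phi_j+\frac\eps2\gamma\in\mathcal M_{k+1},\qquad\bar g=\E g .
\]
Then $\KL(f\|\bar g)\le C\eps$.

Fix $x$, and put $r=g(x)/\bar g(x)$ and $J(x)=2\Lambda/(\eps\gamma(x))$. We have $\E r=1$, $r\ge1/J(x)$, and $\Var r\le\Lambda/(k\bar g(x))\le J(x)/k$. As in \citet{LiBarron2000}, we use
\[
r-1-\log r\le(r-1)^2\big(\tfrac12+\max\{0,\log(1/r)\}\big),
\]
which for $r<1$ follows by expanding in powers of $1-r$. Together with $\log(1/r)\le\log J(x)$, it gives
\[
\E\log\frac{\bar g(x)}{g(x)}\le\big(1+\log J(x)\big)\min\{1,J(x)/k\}.
\]
By Lemma~\ref{lem:lc}(e), the $\mathcal L^2(f)$ norm of $1+\log J$ is at most $Cd^2$. The same lemma gives $J\le C^d\Lambda$ outside a set of $f$-probability $e^{-8\sqrt d}$. The Cauchy--Schwarz inequality now yields
\[
\E\,\KL(f\|g)\le C\eps+Cd^2\big(C^d\Lambda/k+e^{-4\sqrt d}\big).
\]
Since $d^2/\eps\le e^{4\sqrt d}$, this is at most $C\eps$ when $k=\lceil C_4^d\Lambda\rceil$ and $C_4$ is large. Some realization of $g$ has the required accuracy.
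\end{proof}

\section{A necessary number of components}\label{sec:lower}

The hard target is uniform on a ball from which many small random caps have been removed. The construction resembles the random polytope of \citet{Nazarov2003}, and the cuts form a Poisson process of the type studied by \citet{HHRT2015}. We show that a broad Gaussian cannot avoid the removed caps, while a narrow Gaussian covers little volume.

Throughout this section, $d$ is large, $e^{-\sqrt d}\le\eps\le1$, and
\[
\beta=\frac d{2e^{88}\eps},\qquad \varrho_0^2=\frac{128\log d}\beta,\qquad m_0=\lceil32\sqrt d\rceil,\qquad
L=\{x:e^{-1/\beta}\le\|x\|\le1\}.
\]

\begin{definition}[Test spheres]
A test sphere is the law of $\mu+\varrho U\xi$, where $\xi$ is uniform on the unit sphere of $\R^m$ for some $m_0\le m<d$, $U^\top U=I_m$, $U^\top\mu=0$, $\varrho\ge\varrho_0$, and the support is contained in $L$.
\end{definition}

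\begin{lemma}\label{lem:body}
There is a convex body $\mathcal K\subset\mathbb B$ such that $\lambda(\mathcal K\cap L)\ge\frac12e^{-88}\lambda(L)$ and $\nu(\mathcal K)\le e^{-9}$ for every test sphere $\nu$.
\end{lemma}

\begin{proof}
Let $\dd u$ be the uniform probability measure on the unit sphere of $\R^d$. As $\beta\ge2$, Jensen's inequality gives $z_\beta=\int(u_1)_+^\beta\,\dd u\ge\frac12d^{-\beta/2}$. Take a Poisson process of pairs $(u,s)$, with $s\in[1/d,1]$, of intensity $88z_\beta^{-1}\beta s^{\beta-1}\,\dd u\,\dd s$. Say that $(u,s)$ cuts $x$ if $u^\top x>s$, and let $\mathcal K$ be the set of points of $\mathbb B$ that are not cut. This set is convex and contains $d^{-1}\mathbb B$.

For $x\in\mathbb B$, the intensity $\iota(x)$ of the pairs that cut $x$ satisfies
\begin{equation}\label{eq:intensity}
88\big(\|x\|^\beta-2d^{-\beta/2}\big)\le\iota(x)\le88\|x\|^\beta .
\end{equation}
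Thus $\E\lambda(\mathcal K\cap L)\ge e^{-88}\lambda(L)$, and the volume condition holds with probability at least $\frac12e^{-88}$. It suffices to show that the second condition fails with probability tending to zero as $d\to\infty$, uniformly in $\eps$.

For each $m$, the maps $\xi\mapsto\mu+\varrho U\xi$ that define test spheres lie in the unit ball of a space of dimension at most $2d^2$, equipped with the supremum norm. Choose a $(4d\beta)^{-1}$-net among them. Over all $m$, these nets have at most $d(12d\beta)^{2d^2}\le\exp(Cd^{5/2})$ elements. If $x\in\mathcal K$ and $\|x'-x\|\le(4d\beta)^{-1}$, then $x'/(1+(4\beta)^{-1})\in\mathcal K$, because $\mathcal K\supset d^{-1}\mathbb B$. So it is enough to bound $\nu'(\mathcal K)$ for each net sphere $\nu'$ shrunk by the factor $1+(4\beta)^{-1}$.

Such a sphere has radius at least $\varrho_0/2$. Its points satisfy $\|x\|^\beta\ge e^{-5/4}$, so $\iota(x)\ge22$ by \eqref{eq:intensity}. A pair that cuts two points also cuts their midpoint. If two points of $\mathbb B$ are at least $\varrho_0/2$ apart, the pairs cutting both therefore have intensity at most
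\[
88(1-\varrho_0^2/16)^{\beta/2}\le88d^{-4}.
\]
Put $n=d^3$. By Bonferroni's inequality, any $j\le n$ points of the sphere that are separated in this way all lie in $\mathcal K$ with probability at most $e^{-11j}$.

Draw $n$ independent points from $\nu'$. Call a point fresh if it is at distance at least $\varrho_0/2$ from all earlier ones. By Lemma~\ref{lem:gauss}(c), each point fails to be fresh with conditional probability at most $ne^{-m_0/8}$. Hence
\[
\E\,\nu'(\mathcal K)^n\le\big(e^{-11}+ne^{-m_0/8}\big)^n\le e^{-10n}.
\]
Markov's inequality gives $\PP(\nu'(\mathcal K)>e^{-9})\le e^{-d^3}$, and a union bound over the nets finishes the proof.
\end{proof}

\begin{theorem}[Necessity]\label{thm:lower}
Let $f$ be the uniform density on the body $\mathcal K$ of Lemma~\ref{lem:body}. If $k\le(cd/(\eps\log d))^{d/2}$, then $\KL(f\|g)\ge2\eps$ for every $g\in\mathcal M_k$.
\end{theorem}

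\begin{proof}
We have
\[
\frac{f(L)}{1-f(L)}\ge\frac{\frac12e^{-88}\lambda(L)}{\lambda(\mathbb B\setminus L)}=\tfrac12e^{-88}\big(e^{d/\beta}-1\big)\ge\eps ,
\]
so $f(L)\ge\eps/2$. Also, $\lambda(\mathcal K)\ge c\eps\lambda(\mathbb B)\ge c\eps d^{-d/2}$.

Let $\phi$ be a component of $g$, with covariance eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$. Call $\phi$ broad if $m\sigma_{m+1}^2\ge2\varrho_0^2$ for some $m_0\le m<d$, and narrow otherwise.

Suppose that $\phi$ is broad, and write $\sigma=\sigma_{m+1}$. Then $\phi$ is the law of $X_0+\sigma Z$, where $Z$ is standard Gaussian on an $(m+1)$-dimensional subspace and independent of $X_0$. Given $X_0$, choose inside that subspace an $m$-dimensional subspace orthogonal to $X_0$, and let $Z'$ be the projection of $Z$ onto it. Conditionally on $X_0$, $Z-Z'$ and $\|Z'\|$, the vector $X_0+\sigma Z$ is uniform on a sphere of radius $\sigma\|Z'\|$ whose centre is orthogonal to its directions.

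The norm is constant on this sphere, so the sphere is either contained in $L$ or disjoint from it. By Lemma~\ref{lem:gauss}(c), its radius is less than $\varrho_0$ with probability at most $e^{-m/16}\le e^{-2\sqrt d}$. Lemma~\ref{lem:body} therefore gives $\phi(\mathcal K\cap L)\le e^{-9}\phi(L)+e^{-2\sqrt d}$, whence
\begin{equation}\label{eq:broad}
(e^9-1)\,\phi(\mathcal K\cap L)\le\phi(\mathcal K^c)+e^{9-2\sqrt d}.
\end{equation}

Suppose next that $\phi$ is narrow, with mean $\mu$. In its eigenbasis, define
\[
E_\phi=\Big\{x\in\mathbb B:\ \sum_{j>m_0}(x_j-\mu_j)^2/\sigma_j^2\le4d\Big\}.
\]
Then $\phi(\mathbb B\setminus E_\phi)\le e^{-d/2}$ by Lemma~\ref{lem:gauss}(c). Since $\sigma_j^2\le2\varrho_0^2/(j-1)$ for $j>m_0$,
\[
\lambda(E_\phi)\le C^d\prod_{j>m_0}\sigma_j\le C^d\big(\varrho_0/\sqrt d\big)^{d-m_0}.
\]
As $m_0\log(\sqrt d/\varrho_0)\le Cd$, it follows that $f(E_\phi)\le(C\varrho_0)^d\le(C\eps\log d/d)^{d/2}$. For $c$ small, the sets $E_\phi$ of the narrow components thus have total $f$-probability at most $e^{-d}\le\eps/4$.

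Let $E$ be the part of $\mathcal K\cap L$ outside all these sets, so that $f(E)\ge\eps/4$. Inequality \eqref{eq:broad}, with $E$ in place of $\mathcal K\cap L$, holds for both kinds of component and hence for $g$. Therefore
\[
\int_{\mathcal K}e^{9\cdot\mathbf 1_E}g=1-g(\mathcal K^c)+(e^9-1)g(E)\le1+e^{9-2\sqrt d}.
\]
By Jensen's inequality,
\[
\KL(f\|g)\ge9f(E)-\log\int_{\mathcal K}e^{9\cdot\mathbf 1_E}g\ge\frac{9\eps}4-e^{9-2\sqrt d}\ge2\eps .\qedhere
\]
\end{proof}

\begin{theorem}[Exact order]\label{thm:main}
There are universal constants $c,C,d_0>0$ such that, for $d\ge d_0$ and $e^{-\sqrt d}\le\eps\le1$,
\[
\left(\frac{c\,d}{\eps\log d}\right)^{d/2}\le N_d(\eps)\le\left(\frac{C\,d}{\eps\log d}\right)^{d/2}.
\]
Consequently, for $(Cd/\log d)^{d/2}\le k\le\exp(d^{3/2}/2)$,
\[
\frac c2\,\frac{d\,k^{-2/d}}{\log d}\le\sup_{f\in\mathcal F_{\mathrm{LC}}}\ \inf_{g\in\mathcal M_k}\KL(f\|g)\le C\,\frac{d\,k^{-2/d}}{\log d}.
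\]
\end{theorem}

\begin{proof}
The first statement combines Theorems~\ref{thm:upper} and~\ref{thm:lower}. For the second, apply the first with $\eps$ equal to each of the two outer expressions. Both lie in $[e^{-\sqrt d},1]$ when $d$ is large.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The worst-case number of Gaussian components needed for a log-concave target has been determined up to a universal constant in the base of the exponential. The sufficient direction gains its logarithm from Theorem~\ref{thm:KKL}, and the randomly cut ball shows that no further gain is possible, even among uniform densities on convex bodies. We have made no attempt to optimize the constants.

Two ranges of accuracy are not settled here. For $\eps$ much larger than one, our method would require a KL version of Theorem~\ref{thm:KKL} without the hypothesis $S\le c_1\ell$, and we do not know whether such a version holds. For $\eps$ far below $e^{-\sqrt d}$, lower-order corrections to the exponent $d/2$ can matter, and our proofs do not identify them.

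\appendix

\section{Auxiliary results}\label{app:external}

\begin{lemma}[Log-concave densities]\label{lem:lc}
Let $X$ have a log-concave density $p$ on $\R^d$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Integrating a log-concave function over some of its variables gives a log-concave function.
\item If $(p,B)$ is admissible and $B\succ0$, then $\Var u(X)\le\E[\nabla u(X)^\top B^{-1}\nabla u(X)]$ for locally Lipschitz $u\in\mathcal L^2(p)$.
\item If $p$ is isotropic and $M$ is symmetric, then $\Var(X^\top MX)\le8\|M\|^2$.
\item $\Var(\log p(X))\le d$.
\item If $p$ is isotropic, then $\PP(\|X\|\ge Ct\sqrt d)\le e^{-t\sqrt d}$ for $t\ge1$.
\item If $d=1$, then $(\sup p)^2\Var X\le1$.
\item For fixed $d$, the isotropic log-concave densities have a common envelope $e^{a-b\|x\|}$ with $b>0$. Every sequence of them has a subsequence converging almost everywhere to an isotropic log-concave density.
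\end{enumerate}
\end{lemma}

\begin{lemma}[Gaussian estimates]\label{lem:gauss}
Let $Z$ be standard Gaussian in $\R^m$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item A bounded set $U$ of Gaussian width $w=\E\sup_{u\in U}u^\top Z$ has an $\alpha$-net $U_0\subset U$ with $|U_0|\le\exp(Cw^2/\alpha^2)$.
\item If $v$ is a polynomial of degree at most $D$ and $r\ge2$, then $(\E|v(Z)|^r)^{1/r}\le r^{D/2}(\E v(Z)^2)^{1/2}$.
\item $\PP(Z_1>\|Z\|/2)\le e^{-m/8}$, $\ \PP(\|Z\|^2\le m/2)\le e^{-m/16}$, and $\PP(\|Z\|^2\ge4m)\le e^{-m/2}$.
\end{enumerate}
\end{lemma}

\begin{remark}
In Lemma~\ref{lem:lc}, (a) is Pr\'ekopa's theorem and (b) is the Brascamp--Lieb inequality; both are in \citet{BrascampLieb1976}. Part (c) is \citet[Theorem~1.2]{Letwin2026}. Any universal constant in place of $8$ would serve, so the Kannan--Lov\'asz--Simonovits inequality presented by \citet{BKL2026} can be used instead. For (d)--(g), see \citet{FMW2016}, \citet{Paouris2006}, \citet{LovaszVempala2007} and \citet{CuleSamworth2010}. In Lemma~\ref{lem:gauss}, (a) is Sudakov's inequality \citep{Vershynin2018}, (b) follows from hypercontractivity \citep{Janson1997}, and (c) collects the standard spherical-cap and chi-square tail bounds.
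\end{remark}

\begin{thebibliography}{99}\small

\bibitem[Ball and Nguyen(2012)]{BallNguyen2012}
Ball, K. and Nguyen, V. H. (2012). Entropy jumps for isotropic log-concave random vectors and spectral gap. \emph{Studia Math.} 213.

\bibitem[Bizeul et~al.(2026)]{BKL2026}
Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.

\bibitem[Bobkov and Madiman(2011)]{BobkovMadiman2011}
Bobkov, S. and Madiman, M. (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. \emph{IEEE Trans. Inform. Theory} 57.

\bibitem[Brascamp and Lieb(1976)]{BrascampLieb1976}
Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22.

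\bibitem[Courtade and Fathi(2020)]{CourtadeFathi2020}
Courtade, T. A. and Fathi, M. (2020). Stability of the Bakry--\'Emery theorem on $\R^n$. \emph{J. Funct. Anal.} 279.

\bibitem[Cule and Samworth(2010)]{CuleSamworth2010}
Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electron. J. Stat.} 4.

\bibitem[De et~al.(2022)]{DNS2022}
De, A., Nadimpalli, S. and Servedio, R. A. (2022). Convex influences. \emph{Proc. 13th Innovations in Theoretical Computer Science Conference}.

\bibitem[Eldan(2013)]{Eldan2013}
Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23.

\bibitem[Eldan(2018)]{Eldan2018}
Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.} 28.

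\bibitem[Eldan(2020)]{Eldan2020}
Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176.

\bibitem[Eldan et~al.(2022)]{EKZ2022}
Eldan, R., Koehler, F. and Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields} 182.

\bibitem[Fradelizi et~al.(2016)]{FMW2016}
Fradelizi, M., Madiman, M. and Wang, L. (2016). Optimal concentration of information content for log-concave densities. \emph{High Dimensional Probability VII}.

\bibitem[H\"orrmann et~al.(2015)]{HHRT2015}
H\"orrmann, J., Hug, D., Reitzner, M. and Th\"ale, C. (2015). Poisson polyhedra in high dimensions. \emph{Adv. Math.} 281.

\bibitem[Janson(1997)]{Janson1997}
Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

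\bibitem[Kahn et~al.(1988)]{KKL1988}
Kahn, J., Kalai, G. and Linial, N. (1988). The influence of variables on Boolean functions. \emph{Proc. 29th Symposium on Foundations of Computer Science}.

\bibitem[Klartag and Lehec(2025)]{KlartagLehec2025}
Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.} 35.

\bibitem[Kruijer et~al.(2010)]{Kruijer2010}
Kruijer, W., Rousseau, J. and van der Vaart, A. (2010). Adaptive Bayesian density estimation with location-scale mixtures. \emph{Electron. J. Stat.} 4.

\bibitem[Letwin(2026)]{Letwin2026}
Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

\bibitem[Li and Barron(2000)]{LiBarron2000}
Li, J. Q. and Barron, A. R. (2000). Mixture density estimation. \emph{Advances in Neural Information Processing Systems} 12.

\bibitem[Lov\'asz and Vempala(2007)]{LovaszVempala2007}
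Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30.

\bibitem[Ma et~al.(2024)]{MaWuYang2024}
Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

\bibitem[Nazarov(2003)]{Nazarov2003}
Nazarov, F. (2003). On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807.

\bibitem[Nguyen(2026)]{Nguyen2026}
Nguyen, H. D. (2026). Characterisations of Kullback--Leibler approximation by finite Gaussian mixtures. arXiv:2604.10899.

\bibitem[Norets and Pelenis(2012)]{NoretsPelenis2012}
Norets, A. and Pelenis, J. (2012). Bayesian modeling of joint and conditional distributions. \emph{J. Econometrics} 168.

\bibitem[Paouris(2006)]{Paouris2006}
Paouris, G. (2006). Concentration of mass on convex bodies. \emph{Geom. Funct. Anal.} 16.

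\bibitem[Talagrand(1994)]{Talagrand1994}
Talagrand, M. (1994). On Russo's approximate zero-one law. \emph{Ann. Probab.} 22.

\bibitem[Vershynin(2018)]{Vershynin2018}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\end{thebibliography}

\end{document}
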